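\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Tr}{T^{\mathrm{ran}}}
\newcommand{\Td}{T^{\mathrm{det}}}

\begin{document}

\title[Beyond Norm-induced Cuts]{Beyond Norm-induced Cuts:\\
Sharp Complexity Thresholds for Vector-valued Lipschitz Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Norm-induced cuts handle a vector-valued black-box Lipschitz constraint in $n$
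variables to accuracy $\eps$ with about $\eps^{-n}$ evaluations. We determine
how much of this cost is necessary when the Euclidean Lipschitz constant is
tight up to a slack $\nu\in(0,1]$, where $\nu=1$ is no restriction. For
$\eps\ll\nu$, the complexity is $\Theta(\nu/\eps)^n$. For $\nu\ll\eps\ll1$, the
logarithm of the randomized complexity is
$n\exp(-(\omega+o(1))\eps/\nu)+O(\log n)$, where $\omega\tanh\omega=1$. Thus
polynomial complexity sets in sharply at $\eps=\nu\ln(n)/\omega$. Above this
threshold, $O(n^{5/2})$ evaluations and a single convex cut suffice. For
deterministic methods, the threshold is $\nu n^{1/4+o(1)}$. For solving systems
of equations to arbitrary accuracy, the randomized threshold is
$\nu=\pi\omega/\ln n$.
\end{abstract}

\keywords{Global optimization, Lipschitz optimization, outer approximation,
oracle complexity}
\subjclass[2020]{90C26, 90C56, 90C60}
\maketitle

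\section{Introduction}\label{sec:intro}

The subject of this paper is the number of constraint evaluations needed to solve
\begin{equation}\label{P}\tag{P}
 f^*=\min\{f(x)\mid r(x)\le0,\ x\in\Omega\}.
\end{equation}
The non-empty compact set $\Omega\subset\R^n$, $n\ge2$, and the continuous
objective $f$ are known. The function $r$ takes values in $\R^m$, has a known
Lipschitz constant $L$, and can only be evaluated. We put $f^*=\infty$ if
\eqref{P} is infeasible.

G\"o\ss, Martin, Pokutta, and Sharma~\cite{GMPS} solve \eqref{P} by outer
approximation. At an infeasible point $y$, their method NIC adds the
\emph{norm-induced cut} $L\norm{x-y}\ge\norm{r(y)_+}$, where $(\cdot)_+$ is the
component-wise positive part. They show that the order $\eps^{-n}$ is optimal for
fixed $n$. A distinctive feature of their setting is that the Lipschitz constant
belongs to the whole vector $r$. They compare it with separate constants for the
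components and find that either can give the larger cut. This leaves open what a
joint constant is really worth, and whether it can ever remove the exponential
dependence on $n$.

The answer depends on how tight the constant is. We use Euclidean norms and write
$B$ for the closed unit ball. After scaling, $L=1$ and $\Omega\subseteq B$. We
assume that $r$ is defined on $2B$ and satisfies
\begin{equation}\label{slack}
 (1-\nu^2)\norm{x-y}^2\le\norm{r(x)-r(y)}^2\le\norm{x-y}^2
\end{equation}
for a known $\nu\in(0,1]$. A map that satisfies \eqref{slack} on a convex set is
said to have \emph{slack $\nu$}. For $\nu=1$, this is the Euclidean case
of~\cite{GMPS}, since Lipschitz maps on $\Omega$ extend to
$2B$~\cite{Kirszbraun}. For $\nu<1$, it is an additional assumption, and it
forces $m\ge n$. It does not imply differentiability or convexity of the
feasible set. Two-sided Lipschitz bounds are available for certain neural
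networks~\cite{WDM} and stable inverse problems~\cite{AS}.

\subsection{Contribution}

Let $\omega=1.19967\ldots$ be the positive solution of $\omega\tanh\omega=1$. We
seek a point $x\in\Omega$ with $f(x)\le f^*$ and $\norm{r(x)_+}\le\eps$, and we
show that the cost is governed by the ratio $a=\eps/\nu$.

(i) We give a randomized method that needs $50n^{5/2}$ evaluations and one
relaxed problem with a single convex cut whenever $a\ge\ln(n)/\omega+32$, for any
number of constraints (Theorem~\ref{thm:mic}).

(ii) Our main result, Theorem~\ref{thm:main}, shows that this threshold is sharp
as $\eps\to0$, including the constant $1/\omega$. It also determines the
randomized complexity below the threshold.

(iii) For deterministic methods, the threshold is $a=n^{1/4}$, up to a factor
$O(\ln^{1/4}n)$ (Theorem~\ref{thm:det}). So randomization can reduce
$\exp(n^{1-o(1)})$ evaluations to polynomially many.

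(iv) For systems of equations, arbitrary accuracy can be reached with
polynomially many evaluations if $\nu=\theta/\ln n$ with $\theta<\pi\omega$. This
is impossible if $\theta>\pi\omega$ (Theorem~\ref{thm:eq}).

Table~\ref{tab} collects the results on \eqref{P}. The methods are stated in
Section~\ref{sec:method} and analyzed in Section~\ref{sec:correct}.
Section~\ref{sec:complexity} contains the complexity theorems, and
Section~\ref{sec:examples} illustrates the assumptions.

\begin{table}[ht]
\caption{Evaluations needed for \eqref{P} as $n\to\infty$ and $\eps\to0$, with
$\theta$ fixed.}\label{tab}
\begin{tabular}{lll}
\toprule
$a=\eps/\nu$ & deterministic & randomized\\
\midrule
$a\le1/8$ & $\Theta(1/a)^n$ & $\Theta(1/a)^n$\\
$a=\theta\ln(n)/\omega$, $0<\theta<1$ & $\exp(n^{1-o(1)})$ & $\exp(n^{1-\theta+o(1)})$\\
$a=\theta\ln(n)/\omega$, $\theta>1$ & $\exp(n^{1-o(1)})$ & $\le50n^{5/2}$\\
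$a=n^\theta$, $0<\theta<1/4$ & $\exp(\Omega(n^{1-4\theta}))$ & $\le50n^{5/2}$\\
$a\ge8n^{1/4}$ & $\le2n$ & $\le2n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{Lipschitz Optimization}
The order $\eps^{-n}$ is classical~\cite{NY}. Cuts in the maximum norm were
introduced for scalar constraints in~\cite{SSW} and generalized in~\cite{GMPS}.
Instance-dependent bounds for a scalar objective are developed
in~\cite{HJL,BCG,Zhao}. These works do not exploit the coupling between
components on which our results rest. We are not aware of earlier matching
bounds for \eqref{P} under \eqref{slack} with $\nu<1$.

Several tools are borrowed. Choosing interpolation points adaptively is standard
in derivative-free optimization~\cite{CSV}, and so is estimating an averaged
derivative from values on a sphere~\cite{NY,FKM}. Hiding a direction by
concentration of measure underlies the lower bounds for approximately convex
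functions in~\cite{SV,LR}. For another nonsmooth problem with exponential
deterministic complexity, see~\cite{DY}.

\subsubsection{Nearly Isometric Maps}
The closest earlier results are geometric. John~\cite{John} showed that the
derivative of a nearly isometric map has small mean oscillation, although it can
rotate logarithmically across scales. Kalton~\cite{Kalton} proved that a
$(1+\delta)$-bi-Lipschitz map $B\to\R^n$ lies within $O(\delta\log n)$ of an
isometry. This order is sharp by examples of Matou\v{s}kov\'a~\cite{Mat}, which
rotate coordinates according to their size in the manner of Kalton and
Peck~\cite{KP}. Logarithmic spirals also govern nearly isometric extension from
subsets of the line~\cite{MMMR}. Thus the factor $\log n$, the spirals, and the
order of magnitude in Lemma~\ref{lem:turn} all have precedents. We add the exact
rate of rotation, algorithms that attain it for every budget, and lower bounds
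against all adaptive methods.

\section{Model-induced Cut Method}\label{sec:method}

A norm-induced cut uses one evaluation. The following cut uses all of them
together.

\begin{definition}\label{def:model}
A \emph{model with error $\delta$} is a continuous map $\hat r\colon B\to\R^m$
with $\norm{\hat r(x)-r(x)}\le\delta$ on $B$. Given a model with error $\eps/2$,
we call $\norm{\hat r(x)_+}\le\eps/2$ a \emph{model-induced cut}. The associated
relaxed problem is
\begin{equation}\label{R}\tag{R}
 \min\{f(x)\mid\norm{\hat r(x)_+}\le\eps/2,\ x\in\Omega\}.
\end{equation}
\end{definition}

For an affine model, the cut is a second-order cone constraint. To construct such
a model, write $s(x)=r(x)-r(0)$ and $\gamma=\sqrt{8n}\,\nu^2$. Given evaluated
unit vectors $x^1,\dots,x^k$ that span $\R^n$, set
\begin{equation}\label{F}
 F(y)=\min\Big\{\Big\lVert\sum_i\lambda_is(x^i)\Big\rVert^2+\gamma\norm{\lambda}^2
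 \ \Big|\ \sum_i\lambda_ix^i=y\Big\}.
\end{equation}
The minimizer $\lambda(y)$ is unique and linear in $y$. Hence $F$ is a quadratic
form, and $Ay=\sum_i\lambda_i(y)s(x^i)$ defines a matrix $A$.

\medskip
\noindent\textbf{Model-induced Cut Method (MIC).}
\begin{enumerate}
\item Evaluate $r$ at $0$ and at the coordinate vectors $x^1,\dots,x^n$.
\item While $F$ has an eigenvalue larger than $1+3\gamma$, evaluate $r$ at a
corresponding unit eigenvector, append it to the list, and update $F$ and $A$.
\item Draw $N=\lceil48n^{5/2}\rceil$ independent uniform unit vectors $U_i$, and
set
\[
 \hat J=A+\frac nN\sum_{i=1}^N\big(s(U_i)-AU_i\big)U_i^{\mathsf T}.
\]
\item Solve \eqref{R} with $\hat r(x)=r(0)+\hat Jx$. Return its solution, or
report infeasibility if it has none.
\end{enumerate}
\medskip

Apart from the evaluations and the sampling, steps 1--3 consist of polynomially
many standard matrix computations.

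\begin{remark}\label{rem:joint}
The norm-induced cut at $x^i$ says that there is a vector $y\le0$ with
$\norm{y-r(x^i)}\le\norm{x-x^i}$. NIC allows a different $y$ for every $i$. At a
feasible point, however, $y=r(x)$ works for all $i$ at once. Therefore the
\emph{joint cut}
\begin{equation}\label{joint}
 \exists\,y\le0:\quad\norm{y-r(x^i)}\le\norm{x-x^i}\quad\text{for all }i
\end{equation}
is valid, whatever the slack is. We use it when $\eps$ is small compared to $\nu$.
\end{remark}

\subsection{Larger Budgets}
For $z,y\in B$ and $0<h\le1$, let
\[
 \Delta_h(z,y)=\frac{r(z+hy)-r(z)}h,\qquad
 D_h(y)=\E\big[\Delta_h(Z,y)\,\big|\,Z\in B\big],
\]
where $Z$ is a centered Gaussian vector with covariance $I/(4n)$. A sample of $Z$
can be reweighted to imitate a sample of $Z+hy$ for all $y$ simultaneously. This
gives the following estimate, which is proved in Appendix~\ref{app:sample}.
Throughout, $c$ and $C$ denote positive absolute constants that may change from
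line to line.

\begin{lemma}\label{lem:sample}
Let $n^{-1/2}\le h\le1$ and $0<\zeta<1$. From
$2n+\lceil n^6e^{8nh^2}\ln(e/\zeta)\rceil$ evaluations, one can construct a
continuous map $\hat D_h$ such that
$\sup_{y\in B}\norm{\hat D_h(y)-D_h(y)}\le C\nu$ with probability at least
$1-\zeta$.
\end{lemma}

\subsection{Definitions}

\begin{definition}
An \emph{$\eps$-solution} of \eqref{P} is a point $x\in\Omega$ with $f(x)\le f^*$
and $\norm{r(x)_+}\le\eps$. A \emph{correct answer} is an $\eps$-solution or a
true report that \eqref{P} is infeasible.

Let $\Td=\Td(n,\nu,\eps)$ be the least $T$ such that, for all $m$, $\Omega$, and
$f$, some deterministic method with at most $T$ evaluations answers correctly for
every $r$ with slack $\nu$. Define $\Tr$ in the same way for randomized methods
that answer correctly with probability at least $2/3$.
\end{definition}

Evaluation points may be chosen adaptively anywhere in $2B$, and other
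computations are not counted. We measure the violation by the norm that defines
the radius of a norm-induced cut. This implies the component-wise tolerance used
in~\cite{GMPS}.

\section{Correctness and Accuracy Results}\label{sec:correct}

We first reduce \eqref{P} to the construction of a model. Then we derive the
geometric consequences of \eqref{slack} and apply them to MIC.

\begin{lemma}\label{lem:model}
If $\hat r$ is a model with error $\eps/2$, solving \eqref{R} gives a correct
answer.
\end{lemma}

\begin{proof}
The function $y\mapsto\norm{y_+}$ is the distance to the non-positive orthant, so
it is $1$-Lipschitz. Hence every feasible point of \eqref{P} is feasible for
\eqref{R}, and every feasible point $x$ of \eqref{R} has $\norm{r(x)_+}\le\eps$.
\end{proof}

The next lemma uses the variance identity familiar from proofs of Kirszbraun's
theorem.

\begin{lemma}\label{lem:bary}
Let $r$ have slack $\nu$, and let $x=\sum_i\lambda_ix^i$ be a convex combination.
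Put $V=\sum_i\lambda_i\norm{x^i-x}^2$. If $\norm{y-r(x^i)}\le\norm{x-x^i}$ for all
$i$, in particular if $y=r(x)$, then
$\norm{y-\sum_i\lambda_ir(x^i)}\le\nu\sqrt V$.
\end{lemma}

\begin{proof}
We have $V=\frac12\sum_{i,j}\lambda_i\lambda_j\norm{x^i-x^j}^2$. The square of the
norm in question equals
\[
 \sum_i\lambda_i\norm{y-r(x^i)}^2-\frac12\sum_{i,j}\lambda_i\lambda_j
 \norm{r(x^i)-r(x^j)}^2\le V-(1-\nu^2)V.\qedhere
\]
\end{proof}

The constant $\omega$ enters through the speed at which a difference quotient can
change with the scale.

\begin{lemma}\label{lem:turn}
Let $\varphi\colon[-1,1]\to\R^m$ have slack $\nu$ and $\varphi(0)=0$. For
$0<h\le1$,
\[
 \Big\lVert\varphi(1)-\frac{\varphi(h)}h\Big\rVert
 \le\nu\Big(\frac{\ln(1/h)}\omega+10\Big).
\]
\end{lemma}

\begin{proof}
For $t\le0$, define the locally Lipschitz functions
\[
 p(t)=e^{-t}\varphi(e^t),\quad q(t)=-e^{-t}\varphi(-e^t),\quad
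 \mu=\frac{p+q}2,\quad\alpha=1-\frac{\norm p^2+\norm q^2}2.
\]
The vectors $p$, $q$, and $\mu$ are difference quotients of $\varphi$. Thus
$0\le\alpha\le\nu^2$, and $\norm{p-\mu}^2=1-\alpha-\norm\mu^2\le\nu^2$.

The upper bound in \eqref{slack} gives $\norm{p+p'}\le1$ and $\norm{q+q'}\le1$
almost everywhere. Expanding the squares and averaging yields
\begin{equation}\label{speed}
 \norm{\mu'}^2\le\tfrac12\big(\norm{p'}^2+\norm{q'}^2\big)\le\alpha+\alpha'.
\end{equation}
Next, let $\lambda=1/(1+e^{-2\omega})$. The difference quotient over
$[-e^{t-2\omega},e^t]$ is $\lambda p(t)+(1-\lambda)q(t-2\omega)$. The lower bound
in \eqref{slack} therefore gives
\[
 \lambda\norm{p(t)}^2+(1-\lambda)\norm{q(t-2\omega)}^2
 -\lambda(1-\lambda)\norm{p(t)-q(t-2\omega)}^2\ge1-\nu^2.
\]
The same holds with $p$ and $q$ exchanged. Averaging the two inequalities, we get
\begin{equation}\label{chord}
 \lambda(1-\lambda)\norm{\mu(t)-\mu(t-2\omega)}^2
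 \le\nu^2-\lambda\alpha(t)-(1-\lambda)\alpha(t-2\omega).
\end{equation}

Let a bar denote the moving average over $[t-2\omega,t]$. Since
$4\omega^2\lambda(1-\lambda)=\omega^2/\cosh^2\omega=\omega^2-1$, the left side of
\eqref{chord} equals $(\omega^2-1)\norm{\bar\mu'(t)}^2$. By \eqref{speed} and
Jensen's inequality, $\norm{\bar\mu'}^2\le\bar\alpha+\bar\alpha'$. Adding these
two bounds gives
\[
 \omega^2\norm{\bar\mu'(t)}^2\le\nu^2+\bar\alpha'(t)
 +\big[\bar\alpha(t)-\lambda\alpha(t)-(1-\lambda)\alpha(t-2\omega)\big].
\]
Integrate over $[-\Lambda,0]$, where $\Lambda=\ln(1/h)$. The term $\bar\alpha'$
contributes at most $\nu^2$. The bracket is an average of differences of
translates of $\alpha$ whose shifts differ by at most $2\omega$, so it contributes
at most $2\omega\nu^2$. By the Cauchy--Schwarz inequality,
\[
 \norm{\bar\mu(0)-\bar\mu(-\Lambda)}\le\frac\nu\omega\sqrt{\Lambda(\Lambda+4)}
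 \le\nu\Big(\frac\Lambda\omega+2\Big).
\]
Finally, \eqref{speed} gives
$\norm{\mu-\bar\mu}\le\nu\sqrt{2\omega(2\omega+1)}\le3\nu$, and so
$\norm{p-\bar\mu}\le4\nu$. As $p(0)=\varphi(1)$ and $p(-\Lambda)=\varphi(h)/h$, the
claim follows.
\end{proof}

\begin{lemma}\label{lem:quot}
Let $z,y\in B$ and $0<h\le1$.
\begin{itemize}
\item[a)] We have $\norm{\Delta_h(z,y)-s(y)}\le\nu\big(\ln(1/h)/\omega+13\big)$.
\item[b)] If $\nu$ is below an absolute constant, $\norm y=1$, and
$\nu\ln(1/h)\le\omega(\pi/2-\sqrt\nu)$, then
$\ip{\Delta_h(z,y)}{s(y)}\ge\sqrt\nu/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The point $(z+y)/2$ is the midpoint of $0,z+y$ and also of $z,y$. Applying
Lemma~\ref{lem:bary} twice gives
\begin{equation}\label{para}
 \norm{\Delta_1(z,y)-s(y)}\le\nu\big(\norm{z+y}+\norm{z-y}\big)\le3\nu.
\end{equation}
For $y\ne0$, part a) now follows from Lemma~\ref{lem:turn} with
$\varphi(t)=(r(z+ty)-r(z))/\norm y$.

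For b), let $K=\lceil\nu^{-1/3}\rceil$ and $h_j=h^{j/K}$. Apply
Lemma~\ref{lem:turn} to $t\mapsto\varphi(h_jt)/h_j$. It shows that consecutive
vectors $\Delta_{h_j}(z,y)$ have distance at most
$d=(\pi/2-\sqrt\nu)/K+10\nu$. Their norms lie in $[\sqrt{1-\nu^2},1]$, so the
angle between them is at most
\[
 2\arcsin\frac d{2\sqrt{1-\nu^2}}=d\,\big(1+O(\nu^{2/3})\big).
\]
Summing over $j$, the angle between $\Delta_h(z,y)$ and $\Delta_1(z,y)$ is at most
$\pi/2-\sqrt\nu+O(\nu^{2/3})$. Their inner product is thus at least
$\sqrt\nu-O(\nu^{2/3})$, and \eqref{para} completes the proof.
\end{proof}

We can now analyze MIC, starting with its deterministic part.

\begin{theorem}\label{thm:affine}
If $r$ has slack $\nu$ on $B$, then steps 1 and 2 use at most $2n$ evaluations and
end with $\norm{s(y)-Ay}\le4\nu n^{1/4}$ for all $y\in B$.
\end{theorem}

\begin{proof}
Polarization of \eqref{slack} gives $|\ip{s(x)}{s(y)}-\ip xy|\le2\nu^2$ on $B$.
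Suppose the list has at most $2n$ vectors. For $y\in B$ and $\lambda=\lambda(y)$,
we then have
$4\nu^2\norm\lambda_1\le2\gamma\norm\lambda\le\gamma\norm\lambda^2+\gamma$, and so
\begin{equation}\label{err}
\begin{aligned}
 \norm{Ay-s(y)}^2&=\norm{Ay}^2-2\sum_i\lambda_i\ip{s(x^i)}{s(y)}+\norm{s(y)}^2\\
 &\le\norm{Ay}^2-\norm y^2+4\nu^2\norm\lambda_1\le F(y)-\norm y^2+\gamma.
\end{aligned}
\end{equation}
In particular, the trace of $F$ is at least $n(1-\gamma)$.

Every listed vector satisfies $F(x^i)\le1+\gamma$, so the trace after step 1 is at
most $n(1+\gamma)$. Appending a vector increases $F$ nowhere, and it lowers the
value at that vector by more than $2\gamma$. It therefore lowers the trace by more
than $2\gamma$. Hence fewer than $n$ vectors are appended. On termination,
\eqref{err} bounds the error by $2\sqrt\gamma\le4\nu n^{1/4}$.
\end{proof}

\begin{theorem}\label{thm:mic}
MIC uses at most $50n^{5/2}$ evaluations. If $\eps\ge\nu(\ln(n)/\omega+32)$, its
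answer is correct with probability at least $2/3$.
\end{theorem}

\begin{proof}
The number of evaluations is at most $2n+N\le50n^{5/2}$. Let $U$ be a uniform unit
vector and $J=n\E[s(U)U^{\mathsf T}]$. Then $\E\hat J=J$, and
Theorem~\ref{thm:affine} gives
\[
 \E\norm{\hat J-J}_{\mathrm F}^2\le16\nu^2n^{5/2}/N\le\nu^2/3
\]
in the Frobenius norm. So $\norm{\hat J-J}_{\mathrm F}\le\nu$ with probability at
least $2/3$.

Fix a unit vector $u$ and write $U=z+tu$ with $z\perp u$. The sign of $t$ is
uniform and independent of $(z,|t|)$. Hence
\[
 Ju=\E\Big[nt^2\,\frac{r(z+|t|u)-r(z-|t|u)}{2|t|}\Big],\qquad\E[nt^2]=1.
\]
By Lemma~\ref{lem:bary}, the quotient is within $\nu$ of $\Delta_{|t|}(z,u)$.
Jensen's inequality for the probability density $nt^2$ gives
$\E[nt^2\ln t^{-2}]\le\ln n$. With Lemma~\ref{lem:quot}\,a), we obtain
\[
 \norm{Ju-s(u)}\le\nu\Big(\frac{\ln n}{2\omega}+14\Big).
\]
Lemma~\ref{lem:bary} also gives $\norm{s(\lambda u)-\lambda s(u)}\le\nu$ for
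$0\le\lambda\le1$. So the model in step 4 has error
$\nu(\ln(n)/(2\omega)+16)\le\eps/2$, and Lemma~\ref{lem:model} applies.
\end{proof}

\section{Problem Complexity}\label{sec:complexity}

We write $a=\eps/\nu$ and denote the all-ones vector by $\one$. We use the
following standard estimate for a uniform unit vector $u$ and a fixed
$x$~\cite[Lemma~2.2]{Ball}:
\begin{equation}\label{cap}
 \Pr\big(|\ip xu|>\tau\norm x\big)\le2e^{-n\tau^2/2}.
\end{equation}

\subsection{Hiding a Feasible Point}

\begin{lemma}\label{lem:hide}
Let $r_0,\dots,r_M$ have slack $\nu$. Suppose that $\norm{r_0(x)_+}>\eps$ on
$\Omega$, and that \eqref{P} is feasible for each of $r_1,\dots,r_M$. If every
$x\in2B$ has $r_j(x)\ne r_0(x)$ for at most $k$ indices $j$, then $\Tr\ge M/(3k)$.
\end{lemma}

\begin{proof}
A method must report infeasibility with probability at least $2/3$ for $r_0$, and
with probability at most $1/3$ for $r_j$. So its run on $r_0$ evaluates a point
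where $r_j\ne r_0$ with probability at least $1/3$. Summing over $j$ gives
$M/3\le k\Tr$.
\end{proof}

The hard instances are built from a curve that is straight near the origin and
then turns at the rate of Lemma~\ref{lem:turn}. For $\beta>0$ and $0<\tau<1$,
define $\chi_\pm\colon\R\to\mathbb C$ by
\[
 \chi_\pm(t)=t\exp\big(\pm\mathrm i\beta\ln\max\{1,|t|/\tau\}\big).
\]

\begin{lemma}\label{lem:spiral}
For all $t\ne t'$,
\[
 1-(\omega^2-1)\beta^2\le\frac{|\chi_\pm(t)-\chi_\pm(t')|^2}{|t-t'|^2}\le1+\beta^2.
\]
\end{lemma}

\begin{proof}
The upper bound holds because $|\chi_\pm'|^2\le1+\beta^2$. If $tt'\ge0$, the ratio
is at least $1$, since $|\chi_\pm(t)|=|t|$. Otherwise, write $|t/t'|=e^{2v}$. The
two phases differ by at most $2\beta|v|$, so the law of cosines bounds the ratio
from below by
\[
 1-\frac{|tt'|\,(2\beta v)^2}{(|t|+|t'|)^2}=1-\frac{\beta^2v^2}{\cosh^2v}.
\]
The maximum of $v^2/\cosh^2v$ is attained at $v=\pm\omega$ and equals $\omega^2-1$.
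\end{proof}

We will place such curves along very many directions at once. The directions come
from the next lemma, which is proved in Appendix~\ref{app:vectors}.

\begin{lemma}\label{lem:vectors}
Let $0<\delta\le1/4$, and let $k$ be a positive integer. There are
$\lfloor\exp(c\delta^4n/k)\rfloor$ unit vectors $u_j\in\R^n$ with
$\norm{(u_j)_+}\ge1-\delta$ such that
\begin{equation}\label{rip}
 (1-\delta)\sum_j|b_j|^2\le\Big\lVert\sum_jb_ju_j\Big\rVert^2
 \le(1+\delta)\sum_j|b_j|^2
\end{equation}
whenever at most $2k$ of the complex numbers $b_j$ are non-zero.
\end{lemma}

\subsection{Randomized Methods}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $0<\nu\le1$, and $0<\eps\le1/4$.
\begin{itemize}
\item[a)] If $a\le4$, then $\frac13(4a)^{-n}\le\Tr\le\Td\le(3+8/a)^n$.
\item[b)] If $a\ge C$, then
\[
 \frac{cn}{a^{16}}\exp\Big(-\frac{\omega\arcsin\eps}\nu\Big)-C\ln n
 \le\ln\Tr\le Cn\exp\Big(-\frac{\omega\eps}\nu\Big)+C\ln n.
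\]
\end{itemize}
The lower bounds hold already with $m\le2n$ and $f=0$.
\end{theorem}

The ratio $\arcsin(\eps)/\eps$ of the two exponents in b) is below $1.011$ and
tends to $1$ as $\eps\to0$. Since $\Tr$ is non-decreasing in $\nu$ and
non-increasing in $\eps$, the two parts also give $\ln\Tr=\Theta(n)$ for every
fixed $a$ and large $n$.

\begin{proof}
\emph{Upper bound in a).} Put $\eta=a/4$. Evaluate $r$ on a maximal
$\eta$-separated subset $G$ of $(1+\eta)B$. Comparing volumes gives
$|G|\le(3+2/\eta)^n$. Minimize $f$ over $\Omega$ subject to the joint cut
\eqref{joint}, which is a relaxation of \eqref{P}.

Let $x$ be a solution, and let $y\le0$ be as in \eqref{joint}. For each unit vector
$u$, some $g\in G$ lies within $\eta$ of $x+\eta u$. This point satisfies
$\ip{g-x}u\ge0$ and $\norm{g-x}\le2\eta$. By separation, $x$ is a convex
combination of points of $G$ within distance $2\eta$. Lemma~\ref{lem:bary} places
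both $y$ and $r(x)$ within $2\eta\nu$ of the same vector. Thus
$\norm{r(x)_+}\le\norm{r(x)-y}\le\eps$.

\emph{Lower bound in a).} This is the classical argument. Take $\Omega=B$ and
\begin{align*}
 r_0(x)&=\big(\sqrt{1-\nu^2}\,x-\one,\ 2\eps\big),\\
 r_z(x)&=\big(\sqrt{1-\nu^2}\,x-\one,\ \min\{2\eps,\nu\norm{x-z}\}\big).
\end{align*}
Let $z$ range over a maximal $4a$-separated subset of $B$, which has at least
$(4a)^{-n}$ points. Lemma~\ref{lem:hide} applies with $k=1$.

\emph{Upper bound in b).} By Lemmas~\ref{lem:sample} and~\ref{lem:quot}\,a), with
probability at least $2/3$ the map $r(0)+\hat D_h$ is a model with error
$\nu(\ln(1/h)/\omega+C_1)$, where $C_1$ is an absolute constant. For $a\ge2C_1$,
choose
\[
 h=\max\{n^{-1/2},\,e^{-\omega(a/2-C_1)}\}.
\]
Then the error is at most $\eps/2$, and $nh^2\le1+Cne^{-\omega a}$.
Lemma~\ref{lem:model} gives the claim.

\emph{Lower bound in b).} Assume $a\ge7$, and set
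\begin{gather*}
 \beta=\Big(1-\frac1a\Big)\frac\nu\omega,\qquad
 \vartheta=\frac12\arcsin(\eps+\nu),\qquad\tau=e^{-\vartheta/\beta},\\
 \delta=a^{-4},\qquad k=\lceil8/\tau^2\rceil.
\end{gather*}
From $2\vartheta\le\arcsin\eps+2\nu$, we get
\begin{equation}\label{param}
 \vartheta+2\beta\le\eps,\qquad k\le C\exp(\omega\arcsin(\eps)/\nu).
\end{equation}

Take the vectors of Lemma~\ref{lem:vectors} and put $t_j(x)=\ip x{u_j}$. By
\eqref{rip} and transposition,
\begin{equation}\label{bessel}
 \sum_{j\in S}t_j(x)^2\le(1+\delta)\norm x^2\qquad\text{if }|S|\le2k.
\end{equation}
Call $j$ \emph{active} at $x$ if $|t_j(x)|>\tau$. By \eqref{bessel}, fewer than $k$
indices are active at any $x\in2B$, and in particular at each $u_i$. A greedy
selection therefore retains
\[
 M\ge\frac1{2k}\exp(c\delta^4n/k)
\]
vectors with $|\ip{u_i}{u_j}|\le\tau$ for $i\ne j$. We discard the others and put
$\Omega=\{u_1,\dots,u_M\}$. For signs $\sigma\in\{+,-\}^M$, define
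\[
 R_\sigma(x)=x+\sum_{j=1}^M\big(\chi_{\sigma_j}(t_j(x))-t_j(x)\big)u_j\in\mathbb C^n.
\]
Only active indices contribute to this sum.

We first bound the distortion of $R_\sigma$. Fix $x,x'\in2B$, and let $S$ be the
set of indices active at one of them. Put $d_j=t_j(x-x')$ and
\[
 b_j=\chi_{\sigma_j}(t_j(x))-\chi_{\sigma_j}(t_j(x'))-d_j.
\]
On $[-2,2]$, we have $|\chi_\pm'-1|\le\vartheta+2\beta\le\eps$. Thus
$|b_j|\le\eps|d_j|$. Expanding the square gives
\begin{multline*}
 \norm{R_\sigma(x)-R_\sigma(x')}^2-\norm{x-x'}^2\\
 =\sum_{j\in S}\big(|d_j+b_j|^2-d_j^2\big)
 +\Big(\Big\lVert\sum_{j\in S}b_ju_j\Big\rVert^2-\sum_{j\in S}|b_j|^2\Big).
\end{multline*}
We estimate the first sum by Lemma~\ref{lem:spiral} and the last term by
\eqref{rip}. By \eqref{bessel}, the right side then lies between
$-\kappa_1\norm{x-x'}^2$ and $\kappa_2\norm{x-x'}^2$, where
\[
 \kappa_1=(1+\delta)\big((\omega^2-1)\beta^2+\delta\eps^2\big),\qquad
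 \kappa_2=(1+\delta)(\beta^2+\delta\eps^2).
\]
Our parameters give
$\kappa_1+\kappa_2=\nu^2(1+a^{-4})\big((1-1/a)^2+2/a^2\big)\le\nu^2$. Hence the map
\[
 r^\sigma=(1+\kappa_2)^{-1/2}
 \big(\operatorname{Re}(e^{\mathrm i\vartheta}R_\sigma)-\one,\
 \operatorname{Im}(e^{\mathrm i\vartheta}R_\sigma)\big)
\]
into $\R^{2n}$ has slack $\nu$ for every $\sigma$.

Only $j$ is active at $u_j$. So $e^{\mathrm i\vartheta}R_\sigma(u_j)$ equals $u_j$
if $\sigma_j=-$, and $e^{2\mathrm i\vartheta}u_j$ if $\sigma_j=+$. In the first
case, $u_j$ is feasible. In the second, using $\nu\le1/(4a)$, we get
\[
 \norm{r^\sigma(u_j)_+}\ge(1-\nu^2)(1-a^{-4})(1+1/a)\,\eps>\eps.
\]
Let $r_0$ have only plus signs, and let $r_j$ have a single minus sign in position
$j$. They differ only where $j$ is active. Lemma~\ref{lem:hide} yields
\[
 \ln\Tr\ge\frac{cn}{a^{16}k}-\ln(6k^2).
\]
If $k\le n$, the claim follows from \eqref{param}. If $k>n$, then by
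\eqref{param} the asserted lower bound is negative for suitable constants, whereas
$\Tr\ge1$.
\end{proof}

\subsection{Deterministic Methods}

Against a deterministic method, a feasible point only has to be hidden from
finitely many known evaluations. This takes much less slack.

\begin{theorem}\label{thm:det}
If $0<\nu\le\eps\le1/4$, then $\Td\ge\exp(cn/a^4)-1$. If $a\ge8n^{1/4}$, then
$\Td\le2n$.
\end{theorem}

\begin{proof}
The second claim follows from Theorem~\ref{thm:affine} and Lemma~\ref{lem:model}.

For the first, take $\Omega=B$, $f=0$, $\ell=(1+\nu^2/2)^{-1/2}$, and
$\tau=1/(96a^2)$. On $r_0(x)=\ell\,(x-\one,\,2\eps)$, a correct method must report
infeasibility. Let $X$ consist of the origin and the evaluation points of this
run, and suppose that $|X|\le e^{n\tau^2/4}$.

By \eqref{cap} and a union bound over pairs, there is a unit vector $u$ such that
$\ip\cdot u$ is $\tau$-Lipschitz on $X$. Extend this restriction to a
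$\tau$-Lipschitz function $\psi$ on $\R^n$, and put $d(x)=\ip xu-\psi(x)$. With
$b=1-\sqrt{1-16\eps^2}\le16\eps^2$, define
\[
 r_1(x)=\ell\,\big(x-b\,d(x)u-\one,\ 2\eps-4\eps\,d(x)\big).
\]
Since $b^2+16\eps^2=2b$, we have
\[
 \ell^{-2}\norm{r_1(x)-r_1(y)}^2
 =\norm{x-y}^2-2b\,\big(d(x)-d(y)\big)\big(\psi(x)-\psi(y)\big).
\]
The last term has absolute value at most
$32\eps^2(1+\tau)\tau\norm{x-y}^2\le\frac12\nu^2\norm{x-y}^2$. So $r_1$ has slack
$\nu$. It agrees with $r_0$ on $X$, and the method again reports infeasibility.
But $\psi(0)=0$ implies $1/2\le d(u)\le3/2$, and hence $r_1(u)\le0$. This is a
contradiction.
\end{proof}

\subsection{Systems of Equations}

Suppose now that $r$ has slack $\nu$ and a zero $x^*\in B$. Let $S(n,\nu,\eps)$ be
the least number of evaluations with which a randomized method finds a point within
distance $\eps$ of a zero, with probability at least $2/3$, for every such $r$.
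Here the accuracy has little influence, because a step that makes progress can be
repeated at a smaller scale.

\begin{theorem}\label{thm:eq}
Let $0<\eps\le1/2$. For all $0<\nu\le1$, and already for $m=n+1$,
\[
 S(n,\nu,\eps)\ge\tfrac13\exp\big(\tfrac18\,n\,e^{-\pi\omega/\nu}\big)-1.
\]
For $\nu$ below an absolute constant, and for all $m$,
\[
 S(n,\nu,\eps)\le Cn^6\nu^{-2}\ln^2(1/\eps)\,
 \exp\big(8n\,e^{-\pi\omega/\nu+3/\sqrt\nu}\big).
\]
In particular, let $\nu=\theta/\ln n$ with $\theta$ fixed and $n\to\infty$. If
$\theta<\pi\omega=3.768\ldots$, then $S$ is polynomial in $n$ and $\ln(1/\eps)$. If
$\theta>\pi\omega$ and $\eps$ is fixed, then $S=\exp(n^{1-\pi\omega/\theta+o(1)})$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $\beta=\nu/\omega$ and $\tau=e^{-\pi/(2\beta)}<1/2$, so
that $\chi_+(1)=\mathrm i$. For a unit vector $u$ and $t=\ip xu$, put
\[
 r_u(x)=(1+\beta^2)^{-1/2}\big(x+(\operatorname{Re}\chi_+(t)-t)u,\
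 1-\operatorname{Im}\chi_+(t)\big).
\]
By Lemma~\ref{lem:spiral}, this map has slack $\nu$ and is injective. Its zero is
$u$. Where $|t|\le\tau$, it agrees with $r_0(x)=(1+\beta^2)^{-1/2}(x,1)$.

Run a method on $r_0$ for at most $S$ evaluations. With the same random choices, it
can succeed on $r_u$ only if one of these points, or the output, lies in $2B$ and
has $|t|>\tau$. For uniform $u$, \eqref{cap} gives
$2/3\le2(S+1)e^{-n\tau^2/8}$, as required.

\emph{Upper bound.} Fix
$h=\max\{n^{-1/2},\exp(-\omega(\pi/2-\sqrt\nu)/\nu)\}$ and start at $x=0$. We
describe one step from a point $x\in B$ with $0<d=\norm{x-x^*}\le1$. Put
\[
 \rho=\tfrac12\norm{r(x)}\le\tfrac12,\qquad v=-\frac{r(x)}{\norm{r(x)}},\qquad
 u=\frac{x^*-x}d.
\]
The map $\tilde r(y)=r(x+\rho y)/\rho$ has slack $\nu$ on $2B$. Apply
Lemma~\ref{lem:sample} to $\tilde r$, and assume that the estimate holds. From now
on, $\Delta_h$, $D_h$, and $\hat D_h$ refer to $\tilde r$.

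We have $\sqrt{1-\nu^2}\le2\rho/d\le1$. Lemma~\ref{lem:bary} on the segment from $x$
to $x^*$ therefore gives $\norm{\tilde r(u)-\tilde r(0)-v}\le C\nu$. By
Lemma~\ref{lem:quot}\,b), the unknown direction $u$ belongs to the known compact set
\[
 Y=\{y\mid\norm y=1,\ \ip v{\hat D_h(y)}\ge\sqrt\nu/3\}.
\]
Let $\bar y=\sum_i\lambda_iy^i$, with $y^i\in Y$, be the point of least norm in the
convex hull of $Y$. Then $\ip u{\bar y}\ge\norm{\bar y}^2$. Each map
$\Delta_h(z,\cdot)$ has slack $\nu$ and vanishes at $0$. Applying
Lemma~\ref{lem:bary} to these maps and averaging, we get
\[
 \norm{\bar y}\ge\ip v{D_h(\bar y)}\ge\sum_i\lambda_i\ip v{D_h(y^i)}-\nu
 \ge\sqrt\nu/3-C\nu\ge\sqrt\nu/4.
\]
Let $x^+$ be the projection of $x+2\rho\bar y$ onto $B$. Then
\[
 \norm{x^+-x^*}^2\le d^2-4\rho d\norm{\bar y}^2+4\rho^2\norm{\bar y}^2
 \le d^2-4\rho^2\norm{\bar y}^2\le(1-\nu/20)\,d^2.
\]
So $K=\lceil40\nu^{-1}\ln(1/\eps)\rceil$ steps suffice. We stop early if $r(x)=0$.
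We also stop if $\norm{r(x)}>1$ or $Y=\emptyset$, which can only follow a failed
estimate. Taking $\zeta=1/(3K)$ in Lemma~\ref{lem:sample} gives the stated bound.
\end{proof}

\section{Examples and Illustrations}\label{sec:examples}

The following examples show how small slack can arise, and that both the joint use
of evaluations and the choice of norm matter.

\begin{example}[Trigonometric constraints]
Let $r$ have the $2n$ components $\cos(\rho x_j+\phi_j)/\rho$ and
$\sin(\rho x_j+\phi_j)/\rho$, with unknown phases $\phi_j$, followed by an unknown
rigid motion of $\R^{2n}$. The inequality $\sin^2t\ge t^2-t^4/3$ shows that $r$ has
slack $2\rho/\sqrt3$ on $2B$ for $0<\rho\le\sqrt3/2$, independently of $n$.
\end{example}

\begin{example}[Separate cuts do not profit from small slack]
Let $\Omega=B$ and $r(x)=(x-\one,\,2\eps)$. This map has slack $\nu$ for every
$\nu>0$. All norm-induced cuts at points of $\Omega$ have radius $2\eps$, so NIC
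needs at least $(2\eps)^{-n}$ of them. In contrast, evaluate $r$ at the $2n$ points
$\pm x^j$, where $x^j$ are the coordinate vectors. For $x\in B$, a vector
$y=(w-\one,\,y_{n+1})$ as in \eqref{joint} must satisfy
\[
 \norm w^2+2\norm{w-x}_\infty+4\eps^2\le\norm x^2.
\]
Since $\norm x^2-\norm w^2\le2\norm x_1\norm{w-x}_\infty$, this one joint cut
excludes the entire cross-polytope $\{\norm x_1\le1\}$, however small $\eps$ is.
\end{example}

\begin{example}[Vector-valued versus component-wise constants]
A common Lipschitz constant for the separate components is the same as a constant
for the maximum norm on $\R^m$. Use this norm on both sides. Then
$r(x)=(x-\one,\,g(x))$ preserves all distances for every $1$-Lipschitz scalar
function $g$. On the cube, this class contains the whole scalar problem. So even
an exactly tight constant leaves the complexity at $\Theta(1/\eps)^n$.
\end{example}

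\section{Conclusion}

A Euclidean Lipschitz constant for a vector-valued constraint carries information
that separate norm-induced cuts discard. With slack $\nu$, the complexity
$\Theta(1/\eps)^n$ becomes $\Theta(\nu/\eps)^n$ at high accuracy. At lower
accuracy, the coefficient of $n$ in the randomized exponent decays like
$e^{-\omega\eps/\nu}$. The complexity becomes polynomial at
$\eps\sim\nu\ln(n)/\omega$, where one convex cut suffices. For systems of
equations, the same constant fixes the threshold $\nu\ln n=\pi\omega$.

Three questions remain open. For fixed $\eps$, Theorem~\ref{thm:main} leaves the
gap between $\eps$ and $\arcsin\eps$. For deterministic methods, we have located
the threshold but not the exact growth below it. Finally, we do not know the
thresholds for other uniformly convex norms.

\begin{thebibliography}{99}

\bibitem{AS} G.~S. Alberti and M.~Santacesaria.
Infinite-dimensional inverse problems with finite measurements.
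\emph{Arch. Ration. Mech. Anal.} 243 (2022).

\bibitem{BCG} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz.
Instance-dependent bounds for zeroth-order Lipschitz optimization with error
certificates. \emph{NeurIPS}, 2021. arXiv:2102.01977.

\bibitem{Ball} K.~Ball.
An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente.
\emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{DY} Y.~Ding and Y.-x. Yuan.
Exponential deterministic query complexity of Goldstein stationarity.
arXiv:2609.38082, 2026.

\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan.
Online convex optimization in the bandit setting: gradient descent without a
gradient. \emph{SODA}, 2005.

\bibitem{GMPS} A.~G\"o\ss, A.~Martin, S.~Pokutta, and K.~Sharma.
Norm-induced cuts: outer approximation for Lipschitzian constraint functions.
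arXiv:2403.11546, 2024.

\bibitem{HJL} P.~Hansen, B.~Jaumard, and S.-H. Lu.
On the number of iterations of Piyavskii's global optimization algorithm.
\emph{Math. Oper. Res.} 16 (1991).

\bibitem{John} F.~John.
Rotation and strain. \emph{Comm. Pure Appl. Math.} 14 (1961).

\bibitem{Kalton} N.~J. Kalton.
A remark on quasi-isometries. \emph{Proc. Amer. Math. Soc.} 131 (2003).

\bibitem{KP} N.~J. Kalton and N.~T. Peck.
Twisted sums of sequence spaces and the three space problem.
\emph{Trans. Amer. Math. Soc.} 255 (1979).

\bibitem{Kirszbraun} M.~D. Kirszbraun.
\"Uber die zusammenziehende und Lipschitzsche Transformationen.
\emph{Fund. Math.} 22 (1934).

\bibitem{LR} Y.~Li and A.~Risteski.
Algorithms and matching lower bounds for approximately-convex optimization.
\emph{NeurIPS}, 2016.

\bibitem{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn.
Nonlinear dimension reduction via outer bi-Lipschitz extensions.
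\emph{STOC}, 2018.

\bibitem{Mat} E.~Matou\v{s}kov\'a.
Almost isometries of balls. \emph{J. Funct. Anal.} 190 (2002).

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{SSW} M.~Schmidt, M.~Sirvent, and W.~Wollner.
The cost of not knowing enough: mixed-integer optimization with implicit Lipschitz
nonlinearities. \emph{Optim. Lett.} 16 (2022).

\bibitem{SV} Y.~Singer and J.~Vondr\'ak.
Information-theoretic lower bounds for convex optimization with erroneous oracles.
\emph{NeurIPS}, 2015.

\bibitem{Ver} R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WDM} R.~Wang, K.~Dvijotham, and I.~R. Manchester.
Monotone, bi-Lipschitz, and Polyak--\L{}ojasiewicz networks. \emph{ICML}, 2024.

\bibitem{Zhao} R.~Zhao.
The instance-dependent price of certified Lipschitz optimization.
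arXiv:2612.00986, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Apply Theorem~\ref{thm:affine} to $x\mapsto r(2x)/2$. With $2n$ evaluations, this
gives a matrix $A$ such that $g(x)=s(x)-Ax$ satisfies $\norm{g(x)}\le8\nu n^{1/4}$
on $2B$. Set $g=0$ outside $2B$. The density of $Z+hy$ relative to that of $Z$ is
\[
 w_y(z)=\exp\big(4nh\ip yz-2nh^2\norm y^2\big),
\]
and $\E\,w_y(Z)^2\le e^{4nh^2}$ for $y\in B$. Put $W=ne^{4nh^2}$ and
$N=\lceil n^4W^2\ln(e/\zeta)\rceil$. For independent copies $Z_i$ of $Z$, define
\[
 X_i(y)=\frac{g(Z_i)}h\big(\min\{w_y(Z_i),W\}-1\big),\qquad
 \hat D_h(y)=Ay+\frac1N\sum_{i=1}^NX_i(y).
\]

\emph{Bias.} Let $H=(g(Z+hy)-g(Z))/h$, so that $\norm H\le16\nu n^{3/4}$. Without
the truncation at $W$, the mean of $X_i(y)$ would be $\E H$. The truncation changes
it by at most $8\nu n^{3/4}\E[w_y(Z)^2]/W\le8\nu$. If $Z\in B$, then
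$Ay+H=\Delta_h(Z,y)$. Moreover, $\Pr(Z\notin B)\le e^{-n/2}$ by Gaussian
concentration. Therefore
\[
 \norm{\E\hat D_h(y)-D_h(y)}\le8\nu+32\nu n^{3/4}e^{-n/2}\le C\nu.
\]

\emph{Deviation.} We have $\norm{X_i(y)}\le b:=8\nu nW$. Hence the expected norm of
$\hat D_h(y)-\E\hat D_h(y)$ is at most $b/\sqrt N$. By the bounded differences
inequality, this norm exceeds $b(1+\sqrt{2t})/\sqrt N$ with probability at most
$e^{-t}$.

Take a net of $B$ with mesh $1/(n^2W)$ and at most $(3n^2W)^n\le e^{Cn^2}$ points.
With $t=Cn^2+\ln(1/\zeta)$, a union bound shows that the deviation is at most
$C\nu$ on the whole net with probability at least $1-\zeta$. For $z\in2B$, the
function $y\mapsto\ln w_y(z)$ is $12nh$-Lipschitz on $B$. So each $X_i$, and also
its mean, is $96\nu n^2W$-Lipschitz. The bound thus extends from the net to $B$ at
an additional cost of $192\nu$. \qed

\section{Proof of Lemma~\ref{lem:vectors}}\label{app:vectors}

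We use the following result~\cite[Theorem~4.6.1]{Ver}. Let an $n\times l$ matrix
have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. Then,
with probability at least $1-2e^{-t^2}$, all its $l$ singular values lie within
$CK^2(\sqrt l+t)$ of $\sqrt n$.

Let $P=\lfloor\exp(c\delta^4n/k)\rfloor$. If $P=1$, take a coordinate vector.
Otherwise, $\delta^4n\ge k\ln(2)/c$. Put $p=\delta/4$, and form an $n\times P$
matrix with independent entries. Each entry equals $\sqrt{(1-p)/p}$ with
probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. The rows are centered and
isotropic, with $K^2\le C/\delta$.

Choose $t=c_1\delta^2\sqrt n$ with $c_1$ so small that $2CK^2t\le\delta\sqrt n/8$.
Then choose $c$ so small that $\sqrt{2k}\le t$ and $2P^{2k}e^{-t^2}<1$. By a union
bound, there is a realization in which every submatrix with $\min\{2k,P\}$ columns
has its singular values in $[(1-\delta/8)\sqrt n,(1+\delta/8)\sqrt n]$.

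The column norms lie in the same interval. Normalizing the columns therefore gives
\eqref{rip} for real coefficients, and hence for complex ones. Finally, the
negative part of a normalized column has squared norm at most
$p/\big((1-p)(1-\delta/8)^2\big)\le\delta$. Thus
$\norm{(u_j)_+}\ge\sqrt{1-\delta}\ge1-\delta$. \qed

\end{document}
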